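# Closed Solution Maps and Viscosity Solutions for Pessimistic Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lignola and Morgan introduced viscosity solutions as substitutes for the missing solutions of pessimistic bilevel problems. Their existence theorem needs continuity and compactness of the follower's data, and a leader's objective that is weakly continuous in the follower's variable. We weaken both requirements when the leader's set is compact and metrizable. An inner regularization then exists exactly when the follower's solution map is sequentially weakly closed. If this map also has norm-compact values in a separable Banach space, one regularization gives a viscosity solution, along each sequence of parameters, for every norm-continuous objective. Neither norm compactness nor separability can be omitted.

The original definition asks for one point that serves all sequences of parameters, and in that sense the original theorem fails. Allowing the regularization to depend on the leader, we give a necessary and sufficient condition for existence in that sense. It covers arbitrary objectives when the follower acts in a weakly compact subset of a separable space.

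## 1 Introduction

This paper deals with the pessimistic bilevel optimization problem $(PBOP)$, or weak Stackelberg problem, with the follower's variable in a Banach space. The follower's solution map $\mathcal M$ is often not lower semicontinuous, so the leader may have no optimal decision. The classical remedy replaces $\mathcal M$ by a map of approximate solutions [1, 2].

Lignola and Morgan [3] abstracted this remedy into the notion of an *inner regularization*. Adapting a term of Attouch [4], they called the limits of the regularized solutions *viscosity solutions*. Further regularizations appear in [5], and the theory is surveyed in [6]. Recent convergence theorems such as [7, 8] are finite dimensional, and they reach exact solutions by assuming that the leader's worst-case cost is lower semicontinuous.

The main result of [3] is its Theorem 4.1 (all our comparisons refer to the working paper). It leaves three questions open.

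1) Its lower level hypotheses are only sufficient. Which of them are needed?

2) Its upper level hypotheses force the leader's objective $L(t,\cdot)$ to be weakly continuous. Can one treat costs such as $\|y-v\|^2$ in infinite dimension?

3) The definition asks for one point that works for every sequence $\varepsilon_n\downarrow0$, while the proof finds a point depending on the sequence. When does a common point exist?

Theorem 4.1 below addresses points 1) and 2) for a compact metrizable leader's set. Closedness of $\mathcal M$, which is necessary, replaces all the lower level hypotheses. In separable spaces the same regularization handles every norm-continuous objective if $\mathcal M$ has compact values, and every tracking-type objective if $\mathcal M$ is subcontinuous. It applies to problems on which all nine families of [3, Theorem 4.1] fail. Theorem 4.2 needs no metrizability and weakens the hypotheses for three of those families.

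On point 3), Example 5.1 shows that a common point need not exist under the hypotheses of [3]. Theorem 4.3 restores existence, for strongly lower semicontinuous objectives, by letting the regularization depend on $L$. In a compact metrizable setting it also gives a necessary and sufficient condition for arbitrary $L$. Necessary conditions were left for future work in [3, Section 6]. Theorem 4.4 shows, for a compact metric leader's set, that dependence on $L$ is unavoidable exactly when $\mathcal M$ fails to be lower semicontinuous at two or more points.

Several ideas come from elsewhere. Enlarging the graph of a set-valued map is classical [9]. Describing a bounded sequence by its limiting distances to fixed points is the idea behind the types of Krivine and Maurey [10]. The stability of Ekeland points used in Proposition 3.1 is essentially due to Attouch and Riahi [11]; see [12] for the convex case. Condition $(G)$ in Theorem 4.3 resembles transfer continuity [13].

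Section 2 states the problem and constructs the new regularizations. Section 3 returns to the families of [3]. Section 4 contains the existence theorems, Section 5 the examples and Section 6 some final comments.

## 2 Preliminaries and construction of inner regularizations

### 2.1 The problem, notation and definitions

Let $T'$ be a nonempty subset of a Hausdorff space $(T,\tau)$. Let $Y'$ be a nonempty subset of a Banach space $Y$, whose strong and weak topologies are $s$ and $w$. We are given $F,L:T'\times Y'\to\mathbb R$ and sets $\mathcal K(t)\subseteq Y'$. The set $\mathcal M(t)$ of minimizers of $F(t,\cdot)$ on $\mathcal K(t)$ is assumed nonempty for every $t\in T'$, and $m(t)$ denotes the minimum. The problem is

$$(PBOP)\qquad\text{minimize }\ \psi(t)=\sup_{y\in\mathcal M(t)}L(t,y)\ \text{ over }t\in T'.$$

Its *security value* is $\omega=\inf_{T'}\psi$, and its solution set is $S$. We write $\Sigma$ for the set of limits of convergent sequences $(t_n)_n$ with $\psi(t_n)\to\omega$. This set is nonempty when $T'$ is sequentially compact.

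All continuity notions are sequential, and limits are taken in $T'$ and $Y'$. The norm distance from $y$ to a set $Q$ is $d(y,Q)$. When $T'$ is metrizable, $\rho$ is a compatible metric. The symbol $(\varepsilon_n)_n$ stands for a positive sequence decreasing to zero.

A map $\mathcal H$ from $T'$ to the nonempty subsets of $Y'$ is:

- *lower semicontinuous at $t$* if $d(y,\mathcal H(t_n))\to0$ whenever $t_n\to t$ and $y\in\mathcal H(t)$;
- *closed* if $t_n\to t$, $y_n\in\mathcal H(t_n)$ and $y_n\rightharpoonup y$ imply $y\in\mathcal H(t)$;
- *subcontinuous* if, whenever $(t_n)_n$ converges, every sequence $y_n\in\mathcal H(t_n)$ has a weakly convergent subsequence.

A function is *coercive* for a topology if every sequence along which it is bounded above has a convergent subsequence.

**Definition 2.1** [3] A family $\mathfrak T=\{\mathcal T^\varepsilon,\varepsilon>0\}$, with $\mathcal T^\varepsilon(t)\subseteq Y'$, is an *inner regularization* if:

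- $R_1)$ $\mathcal M(t)\subseteq\mathcal T^\varepsilon(t)$ for all $t$ and $\varepsilon$;
- $R_2)$ $t_n\to t$, $y_n\in\mathcal T^{\varepsilon_n}(t_n)$ and $y_n\rightharpoonup y$ imply $y\in\mathcal M(t)$;
- $R_3)$ each $\mathcal T^\varepsilon$ is lower semicontinuous.

By extracting a decreasing subsequence, $R_2)$ extends to all positive sequences tending to zero. Given $\mathfrak T$, we put

$$i_\varepsilon(t)=\sup_{y\in\mathcal T^\varepsilon(t)}L(t,y),\qquad\varphi_\varepsilon=\inf_{T'}i_\varepsilon .$$

By $R_1)$, we have $i_\varepsilon\ge\psi$ and $\varphi_\varepsilon\ge\omega$.

**Definition 2.2** A point $\tilde t$ is a *$\mathfrak T$-viscosity solution along $(\varepsilon_n)_n$* if $\varphi_{\varepsilon_n}\to\omega$ and there are minimizers $t_n$ of $i_{\varepsilon_n}$ with a subsequence converging to $\tilde t$. It is a *$\mathfrak T$-viscosity solution* if this holds for every $(\varepsilon_n)_n$. The family $\mathfrak T$ is *effective* for $L$ if every $i_\varepsilon$ has a minimizer and $\varphi_\varepsilon\to\omega$ as $\varepsilon\to0$.

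The second notion is Definition 2.2 of [3]. For sequentially compact $T'$, effectiveness means exactly that a $\mathfrak T$-viscosity solution exists along each sequence. All such points lie in $\Sigma$, because $\omega\le\psi(t_n)\le\varphi_{\varepsilon_n}$. Hence, if $\mathfrak T$ is effective and $\Sigma$ is a singleton, its element is a $\mathfrak T$-viscosity solution.

Besides sequential compactness of $T'$, Theorem 4.1 of [3] assumes:

- $(A)$ $\mathcal K$ is lower semicontinuous and closed, and $F$ is $(\tau\times w)$-lower and $(\tau\times s)$-upper semicontinuous;
- $(B)$ $\mathcal K$ is subcontinuous;
- $(C)$ $L$ is $(\tau\times w)$-lower semicontinuous, $-L$ is $(\tau\times w)$-coercive, and each $t$ is the limit of a sequence $(t_n)_n$ such that $\limsup_nL(t_n,y_n)\le L(t,y)$ whenever $y_n\rightharpoonup y$.

Its proof shows that the family $\widetilde{\mathfrak M}$ of the maps

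$$\widetilde{\mathcal M}^\varepsilon(t)=\{y\in\mathcal K(t):F(t,y)<m(t)+\varepsilon\}$$

is effective. Eight other families are treated there under additional hypotheses.

**Remark 2.1** Condition $(C)$ makes $L(t,\cdot)$ weakly continuous. Indeed, let $y_k\rightharpoonup y$ and take $(t_n)_n$ as in $(C)$. By lower semicontinuity there are $n_1<n_2<\dots$ with $L(t_{n_k},y_k)>L(t,y_k)-1/k$. Apply $(C)$ to the sequence equal to $y_k$ at the index $n_k$ and to $y$ at all other indices. This gives $\limsup_kL(t,y_k)\le L(t,y)$.

### 2.2 Inner regularizations built from the solution map

Let $T'$ be metrizable. Put $\mathcal H=\mathcal K$ if $\mathcal K$ is lower semicontinuous, and $\mathcal H\equiv Y'$ otherwise. We consider the family $\mathfrak G$ of the maps

$$\mathcal G^\varepsilon(t)=\{y\in\mathcal H(t):\ d(y,\mathcal M(t'))<\varepsilon\ \text{ for some }t'\in T'\text{ with }\rho(t,t')<\varepsilon\}.$$

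The map $\widetilde{\mathcal D}^\varepsilon(t)=\{y\in\mathcal K(t):d(y,\mathcal M(t))<\varepsilon\}$ of [3] enlarges $\mathcal M$ in the variable $y$ only. Enlarging it in $t$ as well gives lower semicontinuity.

**Proposition 2.1** *If an inner regularization exists, then $\mathcal M$ is closed. If $T'$ is metrizable and $\mathcal M$ is closed, then $\mathfrak G$ is an inner regularization.*

**Proof** The first assertion follows from $R_1)$ and $R_2)$. For the second, $R_1)$ is clear. If $t_n\to t$ and $y_n\in\mathcal G^{\varepsilon_n}(t_n)$, there are

$$t_n'\to t\quad\text{and}\quad z_n\in\mathcal M(t_n')\quad\text{with}\quad\|y_n-z_n\|\to0. \tag{1}$$

So $y_n\rightharpoonup y$ implies $z_n\rightharpoonup y$, and closedness gives $R_2)$.

Finally, let $y\in\mathcal G^\varepsilon(t)$, with $t'$ as in the definition, and let $t_n\to t$. Choose $y_n\in\mathcal H(t_n)$ with $y_n\to y$. For large $n$ we have $\rho(t_n,t')<\varepsilon$ and $d(y_n,\mathcal M(t'))<\varepsilon$. Thus $y_n\in\mathcal G^\varepsilon(t_n)$, which proves $R_3)$. $\square$

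Next, we show that a regularization can be made exact at finitely many points.

**Proposition 2.2** *Let $\mathfrak T$ be an inner regularization and let $D_\varepsilon\subseteq T'$ be finite for each $\varepsilon>0$. Then the maps*

$$\widehat{\mathcal T}^\varepsilon(t)=\begin{cases}\mathcal M(t)&\text{if }t\in D_\varepsilon,\\ \mathcal T^\varepsilon(t)&\text{otherwise}\end{cases}$$

*form an inner regularization.*

**Proof** Conditions $R_1)$ and $R_2)$ follow from $\mathcal M\subseteq\widehat{\mathcal T}^\varepsilon\subseteq\mathcal T^\varepsilon$. Let $t_n\to t$ and $y\in\widehat{\mathcal T}^\varepsilon(t)$. Since $T$ is Hausdorff, $t_n\notin D_\varepsilon\setminus\{t\}$ for large $n$. For such $n$, either $t_n=t$ or $\widehat{\mathcal T}^\varepsilon(t_n)=\mathcal T^\varepsilon(t_n)$. In both cases $d(y,\widehat{\mathcal T}^\varepsilon(t_n))\le d(y,\mathcal T^\varepsilon(t_n))$, and the right side tends to zero. $\square$

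These points must be chosen without knowing $L$. An arbitrary dense subset of $T'$ will not do: in Example 5.2, the infimum of $\psi$ over the rationals is $\omega+1$. The next result gives a suitable choice.

**Proposition 2.3** *Let $T'$ be compact and metrizable, let $Y$ be separable, and fix a sequence $(\xi_j)_j$ in $Y^*$ that separates points. There is an at most countable set $D\subseteq T'$ with the following property. Each $t$ with $\mathcal M(t)$ bounded is the limit of a sequence $(a_n)_n$ in $D$ such that, for every choice of $y_n\in\mathcal M(a_n)$, there are $z_n\in\mathcal M(t)$ with*

$$\|y_n-v\|-\|z_n-v\|\to0\quad\forall\,v\in Y,\qquad\quad\langle\xi_j,y_n-z_n\rangle\to0\quad\forall\,j. \tag{2}$$

**Proof** List as $h_1,h_2,\dots$ the functionals $\xi_j$ and the functions $\|\cdot-q\|$, where $q$ runs over a countable dense subset of $Y$. Put $\Phi_n=(h_1,\dots,h_n)$, and let $T_b$ be the set of $t$ with $\mathcal M(t)$ bounded.

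The nonempty compact subsets of $\mathbb R^n$ form a separable metric space under the Hausdorff distance. Hence the set of pairs

$$\big(t,\ cl\,\Phi_n(\mathcal M(t))\big),\qquad t\in T_b,$$

is separable in the product metric. Choose an at most countable set $D^n\subseteq T_b$ whose pairs are dense in it, and put $D=\bigcup_nD^n$.

Given $t\in T_b$, choose $a_n\in D^n$ whose pair is at distance less than $1/n$ from that of $t$ in both coordinates. For $y_n\in\mathcal M(a_n)$ there is then $z_n\in\mathcal M(t)$ with $|\Phi_n(y_n)-\Phi_n(z_n)|<1/n$. Thus $h_j(y_n)-h_j(z_n)\to0$ for each $j$. The functions $v\mapsto\|y_n-v\|-\|z_n-v\|$ are $2$-Lipschitz and tend to zero on a dense set, so they tend to zero everywhere. $\square$

## 3 Ekeland-type and infeasible inner regularizations

In this section $T'$ need not be metrizable. We consider the families $\widetilde{\mathfrak E}$, $\widetilde{\mathfrak E}_d$ and $\widetilde{\mathfrak M}_d$ of [3], given by

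$$\widetilde{\mathcal E}^\varepsilon(t)=\{y\in\mathcal K(t):F(t,y)<F(t,u)+\varepsilon\|y-u\|\ \ \forall\,u\in\mathcal K(t)\setminus\{y\}\},$$

$$\widetilde{\mathcal E}_d^\varepsilon(t)=\{y\in Y':d(y,\mathcal K(t))\le\varepsilon,\ \ F(t,y)<F(t,u)+\varepsilon\|y-u\|\ \ \forall\,u\in\mathcal K(t)\setminus\{y\}\},$$

$$\widetilde{\mathcal M}_d^\varepsilon(t)=\{y\in Y':d(y,\mathcal K(t))\le\varepsilon,\ \ F(t,y)<m(t)+\varepsilon\}.$$

For the first two, [3] bounds limiting difference quotients of $F$ by $\varepsilon$. Imposed for every $\varepsilon$, that condition excludes even $F(t,y)=y$ on $[0,1]$. For the last two, [3] requires the sets $\mathcal K(t)$ to be convex and to satisfy an interior point condition. We use none of these hypotheses. Related infeasible families are studied in [5].

We need Ekeland's principle [14] in the following form. Let $f$ be real-valued, lower semicontinuous and bounded below on a norm-closed set $X\subseteq Y$, and let $z\in X$ and $\varepsilon>0$. Then some $y\in X$ satisfies $f(y)+\varepsilon\|y-z\|\le f(z)$ and $f(y)<f(u)+\varepsilon\|y-u\|$ for all $u\in X\setminus\{y\}$.

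**Proposition 3.1** *Assume $(A)$ and either $(B)$ or one of the following:*

- *$(B')$ $Y$ is reflexive, $Y'$ is weakly closed, and $F$ is bounded below on the graph of $\mathcal K$;*
- *$(B'')$ $Y$ is reflexive, $Y'$ is weakly closed, each $\mathcal K(t)$ is convex, and $F(t,\cdot)$ is convex on it.*

*Then $\widetilde{\mathfrak E}$ is an inner regularization.*

**Proof** Condition $R_1)$ is clear. Let $t_n\to t$, $y_n\in\widetilde{\mathcal E}^{\varepsilon_n}(t_n)$ and $y_n\rightharpoonup y$. Then $y\in\mathcal K(t)$. Given $v\in\mathcal K(t)$, take $v_n\in\mathcal K(t_n)$ with $v_n\to v$. We have

$$F(t_n,y_n)\le F(t_n,v_n)+\varepsilon_n(1+\|y_n-v_n\|). \tag{3}$$

The norms are bounded, so $(A)$ gives $F(t,y)\le F(t,v)$. This proves $R_2)$.

For $R_3)$, let $y\in\widetilde{\mathcal E}^\varepsilon(t)$ and $t_n\to t$, and take $z_n\in\mathcal K(t_n)$ with $z_n\to y$. In all three cases $\mathcal K(t_n)$ is norm closed in $Y$, and $F(t_n,\cdot)\ge m(t_n)$ on it. Ekeland's principle gives $y_n\in\widetilde{\mathcal E}^\varepsilon(t_n)$ with

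$$F(t_n,y_n)+\varepsilon\|y_n-z_n\|\le F(t_n,z_n). \tag{4}$$

It suffices to show that $\|y_n-z_n\|\to0$. Suppose instead that $\|y_n-z_n\|\ge r>0$ along a subsequence.

Under $(B)$ or $(B')$, put $u_n=y_n$. Under $(B')$ this sequence is bounded, by (4). Under $(B'')$, let $u_n$ be the point of the segment $[z_n,y_n]$ at distance $r$ from $z_n$. By convexity, (4) then holds with $u_n$ in place of $y_n$.

In every case $\|u_n-z_n\|\ge r$, and a subsequence of $(u_n)_n$ converges weakly to some $u\in\mathcal K(t)$. Passing to the limit in (4), we get

$$F(t,u)+\varepsilon\max\{r,\|u-y\|\}\le F(t,y).$$

This is impossible if $u=y$, and it contradicts $y\in\widetilde{\mathcal E}^\varepsilon(t)$ if $u\ne y$. $\square$

The proofs of $R_1)$ and $R_2)$ used only $(A)$. In particular, $(A)$ implies that $\mathcal M$ is closed.

**Remark 3.1** The family $\widetilde{\mathfrak M}$ is the one needing the fewest hypotheses in [3], yet Proposition 3.1 fails for it. Take $T'=[0,1]$, $Y'=\mathcal K(t)=\mathbb R$ and $F(t,y)=(ty-1)^2$, so that $(A)$, $(B')$ and $(B'')$ hold. For $\varepsilon<1$ we have $\widetilde{\mathcal M}^\varepsilon(0)=\mathbb R$, while for $t>0$ all points of $\widetilde{\mathcal M}^\varepsilon(t)$ exceed $(1-\sqrt\varepsilon)/t$. So $R_3)$ fails.

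**Proposition 3.2** *If $(A)$ and $(B)$ hold and $Y'$ is convex, then $\widetilde{\mathfrak M}_d$ and $\widetilde{\mathfrak E}_d$ are inner regularizations.*

**Proof** Condition $R_1)$ is clear. If $t_n\to t$, $y_n\rightharpoonup y$ and $d(y_n,\mathcal K(t_n))\le\varepsilon_n$, then $y$ is a weak limit of points of $\mathcal K(t_n)$, so $y\in\mathcal K(t)$. Inequality (3) holds for both families and gives $R_2)$.

For $R_3)$, let $t_n\to t$ and let $y\in Y'$ satisfy $d(y,\mathcal K(t))\le\varepsilon$. By lower semicontinuity there are $k_n\in\mathcal K(t_n)$ with $\limsup_n\|y-k_n\|\le\varepsilon$. Let $y_n\in Y'$ be the point of $[k_n,y]$ at distance $\min\{\varepsilon,\|y-k_n\|\}$ from $k_n$. Then $y_n\to y$ and $d(y_n,\mathcal K(t_n))\le\varepsilon$.

Suppose that $y\in\widetilde{\mathcal M}_d^\varepsilon(t)$ but $y_n\notin\widetilde{\mathcal M}_d^\varepsilon(t_n)$ infinitely often. For those $n$, any $u_n\in\mathcal M(t_n)$ satisfies $F(t_n,u_n)+\varepsilon\le F(t_n,y_n)$. A subsequence converges weakly to some $u\in\mathcal K(t)$. Then $F(t,u)+\varepsilon\le F(t,y)$, a contradiction.

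Now let $y\in\widetilde{\mathcal E}_d^\varepsilon(t)$. If $y\in\mathcal K(t)$, then $y\in\widetilde{\mathcal E}^\varepsilon(t)$, and Proposition 3.1 applies because $\widetilde{\mathcal E}^\varepsilon\subseteq\widetilde{\mathcal E}_d^\varepsilon$. Suppose that $y\notin\mathcal K(t)$ and that $y_n\notin\widetilde{\mathcal E}_d^\varepsilon(t_n)$ infinitely often. For those $n$ there are $u_n\in\mathcal K(t_n)$ with $F(t_n,u_n)+\varepsilon\|y_n-u_n\|\le F(t_n,y_n)$. A weak subsequential limit $u\in\mathcal K(t)$ differs from $y$ and satisfies $F(t,u)+\varepsilon\|y-u\|\le F(t,y)$. This is again a contradiction. $\square$

Convexity of $Y'$ is not assumed in [3], but some condition on $Y'$ is needed there too. Take $T'=[0,\frac12]$, $Y'=[0,1]\cup\{2\}$, $\mathcal K(t)=[0,1-t]$ and $F=0$. For $\varepsilon=1$, both maps contain the isolated point $2$ only at $t=0$, so $R_3)$ fails.

## 4 Existence results for viscosity solutions

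### 4.1 Existence along each sequence

We start from a general statement. Its proof is the argument of [3, Propositions 2.7 and 4.1] with the unused hypotheses removed.

**Proposition 4.1** *Let $T'$ be sequentially compact, $\mathfrak T$ an inner regularization and $L$ $(\tau\times s)$-lower semicontinuous. Then every $i_\varepsilon$ has a minimizer. Moreover, $\mathfrak T$ is effective if, for every $t\in T'$:*

*i) $L(t,\cdot)$ is $w$-upper semicontinuous;*

*ii) every sequence $y_n\in\mathcal T^{\varepsilon_n}(t)$ with $\inf_nL(t,y_n)>-\infty$ has a weakly convergent subsequence.*

**Proof** Let $t_n\to t$ and $y\in\mathcal T^\varepsilon(t)$, and take $y_n\in\mathcal T^\varepsilon(t_n)$ with $y_n\to y$. Then

$$L(t,y)\le\liminf_nL(t_n,y_n)\le\liminf_ni_\varepsilon(t_n). \tag{5}$$

So $i_\varepsilon$ is lower semicontinuous and attains its infimum.

If $\varphi_\varepsilon\not\to\omega$, there are $t$, $c\in\mathbb R$ and $(\varepsilon_n)_n$ with $\psi(t)<c<\varphi_{\varepsilon_n}$ for all $n$. Choose $y_n\in\mathcal T^{\varepsilon_n}(t)$ with $L(t,y_n)>c$. By *ii)* and $R_2)$, a subsequence converges weakly to some $y\in\mathcal M(t)$. By *i)*, $L(t,y)\ge c>\psi(t)$, a contradiction. $\square$

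We now come to the main result.

**Theorem 4.1** *Let $T'$ be compact and metrizable. An inner regularization exists if and only if $\mathcal M$ is closed. In that case there is one inner regularization $\mathfrak T$, independent of $L$, which is effective in each of the following situations.*

1. *$L$ is $(\tau\times s)$-lower semicontinuous and each $L(t,\cdot)$ is $w$-upper semicontinuous. Moreover, either each $-L(t,\cdot)$ is $w$-coercive or $\mathcal M$ is subcontinuous.*

2. *$Y$ is separable, each $\mathcal M(t)$ is norm compact, and $L$ is $(\tau\times s)$-continuous.*

3. *$Y$ is separable, $\mathcal M$ is subcontinuous, and $L$ is of tracking type, that is,*
$$L(t,y)=\ell\big(t,y,\|y-v_1(t)\|,\dots,\|y-v_k(t)\|\big),$$
*where the $v_i:T'\to Y$ are norm continuous and $\ell$ is continuous on $T'\times(Y',w)\times[0,\infty)^k$.*

*In each situation, $(PBOP)$ therefore has a $\mathfrak T$-viscosity solution along each sequence $(\varepsilon_n)_n$. If $\mathcal K$ is lower semicontinuous, then $\mathcal T^\varepsilon(t)\subseteq\mathcal K(t)$ for all $t$ and $\varepsilon$.*

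**Proof** The equivalence is Proposition 2.1. Let $\mathcal M$ be closed. If $Y$ is separable, enumerate the set $D$ of Proposition 2.3 and let $D_\varepsilon$ consist of its elements with index at most $1/\varepsilon$. Otherwise put $D_\varepsilon=\emptyset$.

Let $\mathfrak T$ be obtained from $\mathfrak G$ and these sets by Proposition 2.2. It does not depend on $L$, and $\mathcal T^\varepsilon\subseteq\mathcal G^\varepsilon\subseteq\mathcal H$. In all three situations, each $i_\varepsilon$ has a minimizer by Proposition 4.1.

POINT 1. Condition *ii)* of Proposition 4.1 is immediate under coercivity. If $\mathcal M$ is subcontinuous, it follows from (1).

For the other two points, note that each $a\in D$ satisfies $i_\varepsilon(a)=\psi(a)$ for small $\varepsilon$. Hence

$$\limsup_{\varepsilon\to0}\varphi_\varepsilon\le\inf_D\psi,$$

and it suffices to prove that $\inf_D\psi=\omega$. Suppose that $\psi(t)<c<\inf_D\psi$ for some $t$ and $c$. In both situations $\mathcal M(t)$ is bounded. Take $(a_n)_n$ from Proposition 2.3, choose $y_n\in\mathcal M(a_n)$ with $L(a_n,y_n)>c$, and let $z_n\in\mathcal M(t)$ satisfy (2).

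POINT 2. Along a subsequence, $z_n\to z\in\mathcal M(t)$ in norm. Taking $v=z$ in (2), we get $y_n\to z$ in norm. So $c\le L(t,z)\le\psi(t)$, a contradiction.

POINT 3. Along a subsequence, we have $y_n\rightharpoonup y$, $z_n\rightharpoonup z$ and $\|z_n-v_i(t)\|\to r_i$ for each $i$. The second part of (2) gives $y=z$. The first part, together with $v_i(a_n)\to v_i(t)$, gives $\|y_n-v_i(a_n)\|\to r_i$. Therefore

$$c\le\lim_nL(a_n,y_n)=\ell(t,z,r_1,\dots,r_k)=\lim_nL(t,z_n)\le\psi(t),$$

a contradiction. $\square$

Since $(A)$ implies that $\mathcal M$ is closed, Remark 2.1 shows that Point 1 covers every problem of [3, Theorem 4.1] with metrizable $T'$. Points 2 and 3 need neither weak continuity of $L$ nor coercivity. For general $T'$ and the families of Section 3, we have the following.

**Theorem 4.2** *Let $T'$ be sequentially compact and assume $(A)$. Let $L$ be $(\tau\times s)$-lower semicontinuous, with each $L(t,\cdot)$ $w$-upper semicontinuous.*

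1. *Under $(B)$, the family $\widetilde{\mathfrak E}$ is effective. So are $\widetilde{\mathfrak M}_d$ and $\widetilde{\mathfrak E}_d$ if $Y'$ is convex.*
2. *Under $(B')$ or $(B'')$, the family $\widetilde{\mathfrak E}$ is effective if each $-L(t,\cdot)$ is $w$-coercive.*

**Proof** Apply Propositions 3.1, 3.2 and 4.1. In Point 1, condition *ii)* holds because $d(y_n,\mathcal K(t))\to0$ and $\mathcal K(t)$ is weakly sequentially compact. In Point 2 it holds by coercivity. $\square$

### 4.2 One solution for all sequences

Let $V$ be the set of points that are $\mathfrak T$-viscosity solutions for at least one inner regularization $\mathfrak T$. We say that $(PBOP)$ *has a gap* if some inner regularization satisfies $\varphi_\varepsilon>\omega$ for all $\varepsilon$. The next result determines $V$ with no hypothesis on $T'$ or $L$.

**Proposition 4.2** *Assume that an inner regularization exists. If $(PBOP)$ has a gap, then $V=\Sigma$. Otherwise, $V$ is the set of limits of sequences in $S$.*

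**Proof** We saw in Section 2.1 that $V\subseteq\Sigma$. Suppose that $\mathfrak T$ satisfies $\varphi_\varepsilon>\omega$ for all $\varepsilon$, and let $t_k\to\tilde t$ with $\psi(t_k)\to\omega$. Choose $k(\varepsilon)\ge1/\varepsilon$ with $\psi(t_{k(\varepsilon)})<\varphi_\varepsilon$, and apply Proposition 2.2 with $D_\varepsilon=\{t_{k(\varepsilon)}\}$.

The new regularized cost equals $\psi(t_{k(\varepsilon)})$ at $t_{k(\varepsilon)}$ and is at least $\varphi_\varepsilon$ elsewhere. So $t_{k(\varepsilon)}$ is its unique minimizer. As $\varepsilon\to0$, this minimizer tends to $\tilde t$ and the minimum tends to $\omega$. Hence $\tilde t\in V$.

If $t_k\to\tilde t$ with $t_k\in S$, apply the same construction to any inner regularization, with $k(\varepsilon)=\lceil1/\varepsilon\rceil$. The point $t_{k(\varepsilon)}$ is then a minimizer with value $\omega$, so $\tilde t\in V$.

Finally, let $\tilde t$ be a $\mathfrak T$-viscosity solution that is not the limit of a sequence in $S$. After extraction, there are $(\varepsilon_n)_n$ and minimizers $t_n\to\tilde t$ of $i_{\varepsilon_n}$, none of which lies in $S$. Thus $\varphi_{\varepsilon_n}\ge\psi(t_n)>\omega$ for all $n$. With $n(\varepsilon)=\lceil1/\varepsilon\rceil$, the family $\{\mathcal T^{\varepsilon_{n(\varepsilon)}},\varepsilon>0\}$ is an inner regularization showing that $(PBOP)$ has a gap. $\square$

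**Theorem 4.3**

1. *Let $T'$ be sequentially compact and $L$ $(\tau\times s)$-lower semicontinuous. Then $V\neq\emptyset$ if and only if an inner regularization exists. For metrizable $T'$, this means that $\mathcal M$ is closed.*

2. *Let $T'$ be compact and metrizable, $Y$ separable and $Y'$ weakly compact, and let $L$ be arbitrary. Then $V\ne\emptyset$ if and only if $\mathcal M$ is closed and either $S\neq\emptyset$ or the following holds:*

   *$(G)$ for every $t\in T'$ and every relatively weakly open $W\subseteq Y'$ containing $\mathcal M(t)$, there is a neighbourhood $U$ of $t$ with*
   $$\inf_{t'\in U}\ \sup_{y\in W}L(t',y)>\omega.$$

**Proof** In both cases $\Sigma\neq\emptyset$. By Proposition 4.2, $V\neq\emptyset$ exactly when an inner regularization exists and either $S\neq\emptyset$ or there is a gap.

POINT 1. Let $\mathfrak T$ be an inner regularization and suppose that $S=\emptyset$. Each $i_\varepsilon$ has a minimizer $t_\varepsilon$, and $\varphi_\varepsilon\ge\psi(t_\varepsilon)>\omega$. So there is a gap. The last assertion is Proposition 2.1.

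POINT 2. By Proposition 2.1, it suffices to show that, for closed $\mathcal M$, a gap is equivalent to $(G)$.

Let $\mathfrak T$ satisfy $\varphi_\varepsilon>\omega$ for all $\varepsilon$, and fix $t$ and $W$. There are $\varepsilon$ and a neighbourhood $U$ of $t$ with $\mathcal T^\varepsilon(t')\subseteq W$ for all $t'\in U$. Otherwise we would find $t_n\to t$ and $y_n\in\mathcal T^{1/n}(t_n)\setminus W$, and a weak subsequential limit would lie in $\mathcal M(t)\setminus W$. For this $U$, the infimum in $(G)$ is at least $\varphi_\varepsilon>\omega$.

Conversely, assume $(G)$. Since $Y$ is separable and $Y'$ is weakly compact, the weak topology of $Y'$ is given by a metric $\sigma$. Put

$$W_\varepsilon(t)=\{y\in Y':\sigma(y,\mathcal M(t))<\varepsilon\},\qquad\mathcal T^\varepsilon(t')=\bigcup_{\rho(t,t')<\varepsilon}W_\varepsilon(t).$$

Condition $R_1)$ is clear, and $R_2)$ follows as in Proposition 2.1, with $\sigma$ in place of the norm. A point of $\mathcal T^\varepsilon(t')$ belongs to $\mathcal T^\varepsilon(t'')$ for all $t''$ near $t'$, which gives $R_3)$.

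By $(G)$ with $W=W_\varepsilon(t)$, each $t$ has a neighbourhood on which the infimum of $i_\varepsilon$ exceeds $\omega$. Finitely many of these neighbourhoods cover $T'$, so $\varphi_\varepsilon>\omega$. $\square$

The regularization behind Theorem 4.3 depends on $L$. We now determine when this can be avoided.

**Theorem 4.4** *Let $(T',\rho)$ be a compact metric space and let $\mathcal M$ be closed. The following are equivalent:*

*i) $\mathcal M$ is lower semicontinuous at all points of $T'$ except at most one;*

*ii) there is an inner regularization $\mathfrak T$ such that a $\mathfrak T$-viscosity solution exists for every $(\tau\times s)$-lower semicontinuous $L$;*

*iii) there is an inner regularization $\mathfrak T$ such that a $\mathfrak T$-viscosity solution exists for every bounded Lipschitz $L$.*

**Proof** Clearly *ii)* implies *iii)*.

*i) implies ii).* Let $\mathcal M$ be lower semicontinuous at every point other than $a$. Put $\mathcal T^\varepsilon(t)=\mathcal M(t)\cup\mathcal M(a)$ if $\rho(t,a)<\varepsilon$, and $\mathcal T^\varepsilon(t)=\mathcal M(t)$ otherwise. Condition $R_1)$ is clear, and $R_3)$ follows from *i)* because the ball is open. In $R_2)$, either $y_n\in\mathcal M(t_n)$ infinitely often, or $t=a$ and $y_n\in\mathcal M(a)$ eventually. Closedness settles both cases.

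For each $t$ we have $\mathcal T^\varepsilon(t)=\mathcal M(t)$ for small $\varepsilon$. With the first part of Proposition 4.1, this shows that $\mathfrak T$ is effective. It also shows that any point of $S$ minimizes $i_\varepsilon$ for small $\varepsilon$, and so is a $\mathfrak T$-viscosity solution.

Suppose that $S=\emptyset$. As in (5), $\psi$ is lower semicontinuous at every $t\ne a$, so no such $t$ lies in $\Sigma$. Hence $\Sigma=\{a\}$, and $a$ is a $\mathfrak T$-viscosity solution.

*iii) implies i).* Suppose that lower semicontinuity fails at two distinct points $a_0$ and $a_1$. There are $r>0$ and $y_j\in\mathcal M(a_j)$, $j=0,1$, such that $a_j$ is a limit of points $t$ with $d(y_j,\mathcal M(t))\ge3r$. Given any inner regularization $\mathfrak T$, we construct a bounded Lipschitz $L$ with no $\mathfrak T$-viscosity solution.

*Case 1: there are $j$, $\delta>0$ and $(\varepsilon_n)_n$ such that $d(y_j,\mathcal T^{\varepsilon_n}(t))<2r$ for all $n$ and all $t$ with $\rho(t,a_j)<\delta$.*

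Take $L(t,y)=\rho(t,a_j)+(3r-\|y-y_j\|)^+$. Then $\omega=0$, while $\varphi_{\varepsilon_n}\ge\min\{\delta,r\}$ for all $n$.

*Case 2: for each $j$ and $\delta>0$, and all sufficiently small $\varepsilon$, some $t$ satisfies $\rho(t,a_j)<\delta$ and $d(y_j,\mathcal T^\varepsilon(t))\ge2r$.*

Fix $0<R<\rho(a_0,a_1)/2$ and put

$$\beta(t,y)=\sum_{j=0}^1(R-\rho(t,a_j))^+(2r-\|y-y_j\|)^+,\qquad b_\varepsilon(t)=\sup_{y\in\mathcal T^\varepsilon(t)}\beta(t,y).$$

The function $b_\varepsilon$ is lower semicontinuous by (5), and $b_\varepsilon(a_j)\ge2rR$.

For $n\ge2$, let $a_n=a_0$ if $n$ is even and $a_n=a_1$ if $n$ is odd. Start with $\delta_1=R$ and $\varepsilon_0=1$. Given $\delta_n\le R$, the hypothesis of Case 2 gives $\varepsilon_n<\varepsilon_{n-1}/2$ and $p_n\in T'$ with

$$\rho(p_n,a_n)<\delta_n,\qquad b_{\varepsilon_n}(p_n)=0.$$

Then choose $0<\delta_{n+1}<\delta_n/2$ such that

$$b_{\varepsilon_n}(t)>rR\quad\text{whenever }\rho(t,a_{n+1})<2\delta_{n+1}. \tag{6}$$

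Define $c_n=3^{-n}r\delta_{n+1}$ and

$$\gamma_n(t)=\min\Big\{1,\ \Big(\frac{\rho(t,a_n)}{\delta_n}-1\Big)^+,\ \Big(\frac{\rho(t,a_{n+1})}{\delta_{n+1}}-1\Big)^+\Big\},$$

$$L(t,y)=\beta(t,y)+\sum_{n\ge1}c_n\gamma_n(t).$$

Each $c_n\gamma_n$ has Lipschitz constant at most $3^{-n}r$, so $L$ is bounded and Lipschitz.

We have $\gamma_n(p_n)=0$. For $k<n$ we also have $\gamma_k(p_n)=0$, because $a_n\in\{a_k,a_{k+1}\}$ and $\delta_n\le\delta_{k+1}<\delta_k$. Therefore

$$i_{\varepsilon_n}(p_n)\le\sum_{k>n}c_k<c_n.$$

If $\rho(t,a_n)\ge2\delta_n$, then either (6) applies or $\gamma_n(t)=1$. Since $c_n\le rR$, we get $i_{\varepsilon_n}(t)\ge c_n$ in both cases.

So every minimizer of $i_{\varepsilon_n}$ lies within $2\delta_n$ of $a_n$. The only possible viscosity solution along $(\varepsilon_{2n})_n$ is $a_0$, and the only possible one along $(\varepsilon_{2n+1})_n$ is $a_1$. No point serves both sequences. $\square$

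For instance, take $F(t,y)=t(1-t)y$ with $T'=Y'=\mathcal K(t)=[0,1]$. Conditions $(A)$ and $(B)$ hold, every Lipschitz $L$ satisfies $(C)$, and $\mathcal M$ is not lower semicontinuous at $0$ and $1$. So no family chosen independently of $L$ can give the literal conclusion of [3, Theorem 4.1] for this follower.

## 5 Examples and counterexamples

The first example shows explicitly that $(A)$, $(B)$ and $(C)$ do not yield a $\widetilde{\mathfrak M}$-viscosity solution.

**Example 5.1** Let $T'=[-1,1]$, $Y'=\mathcal K(t)=[0,1]$, $F(t,y)=y$ and

$$L(t,y)=y+\tfrac12\,t\,y\sin(\log y),\qquad L(t,0)=0.$$

The data are continuous on compact sets, so $(A)$, $(B)$ and $(C)$ hold. For $\varepsilon\le1$ we have $\widetilde{\mathcal M}^\varepsilon(t)=[0,\varepsilon)$. Since $L(t,\cdot)$ is increasing, $i_\varepsilon(t)=L(t,\varepsilon)$.

For $\varepsilon_n=e^{\pi/2-2\pi n}$ the only minimizer is $-1$, and for $\varepsilon_n=e^{-\pi/2-2\pi n}$ it is $1$. Thus $\widetilde{\mathfrak M}$ is effective, but there is no $\widetilde{\mathfrak M}$-viscosity solution.

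The next two examples share a setting. Let $T'=[0,1]$, let $Y=\ell^2$ with unit vectors $e_k$, and put

$$Y'=\mathcal K(t)=\Big\{y:\ y_k\ge0\ \ \forall k,\ \ \sum_ky_k\le1\Big\},\qquad F(t,y)=\sum_k2^{-k}\operatorname{dist}(t,J_k)\,y_k,$$

where the $J_k\subseteq[0,1]$ are nonempty and closed. The set $Y'$ is weakly compact, and $F(t,\cdot)$ is a linear functional depending norm-continuously on $t$. So $(A)$ and $(B)$ hold. Moreover,

$$\mathcal M(t)=\{y\in Y':y_k=0\text{ whenever }t\notin J_k\}.$$

First we give a problem to which Theorem 4.1 applies and on which all the families of [3, Theorem 4.1] fail.

**Example 5.2** Let $J_k=\{q_k\}$, where $(q_k)_k$ lists the rationals of $[0,1]$ without repetition, and let $L(t,y)=t+\|y\|^2$. Then $\mathcal M(q_k)$ is the segment $[0,e_k]$, and $\mathcal M(t)=\{0\}$ for irrational $t$. So $\psi(t)=t+1$ at rationals and $\psi(t)=t$ at irrationals. Hence $\omega=0$, $S=\emptyset$ and $\Sigma=\{0\}$.

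For $u\in Y'$ we have $F(t,e_k)-F(t,u)\le2^{-k}\|e_k-u\|$. So, for every $t$, the vector $e_k$ lies in both $\widetilde{\mathcal M}^\varepsilon(t)$ and $\widetilde{\mathcal E}^\varepsilon(t)$ once $2^{-k}<\varepsilon$. Every map in [3, Theorem 4.1] other than $\widetilde{\mathcal D}^\varepsilon$ contains one of these two, and therefore has $\varphi_\varepsilon\ge1$.

For $\widetilde{\mathcal D}^\varepsilon$ with $\varepsilon<1$, the function $i_\varepsilon$ equals $t+\varepsilon^2$ at irrationals and $t+1$ at rationals. It has no minimizer.

In contrast, Point 2 of Theorem 4.1 applies. Since $\Sigma=\{0\}$, the point $0$ is a $\mathfrak T$-viscosity solution for the family $\mathfrak T$ of that theorem.

The last example shows that neither norm compactness nor separability can be dropped from Point 2 of Theorem 4.1.

**Example 5.3** Let $(J_k)_k$ list the closed subintervals of $[0,1]$ with rational endpoints, including single points. Let $\mathfrak T$ be any inner regularization. The set

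$$U_{n,k}=\{t:\ \mathcal T^{1/n}(t)\text{ contains some }y\text{ with }y_k>1/2\}$$

is open by $R_3)$ and contains $J_k$ by $R_1)$. So $O_n=\bigcup_k(U_{n,k}\setminus J_k)$ is open. It is dense, since it contains a punctured neighbourhood of each rational. By Baire's theorem there is $p\in\bigcap_nO_n$. Put

$$I=\{k:p\notin J_k\},\qquad L(t,y)=\sum_{k\in I}y_k^2.$$

Then $\psi(p)=0=\omega$. Each $t\ne p$ lies in some $J_k$ with $k\in I$, so $i_{1/n}(t)\ge1$. Also $p\in U_{n,k}$ for some $k\in I$, so $i_{1/n}(p)>1/4$. Hence $\varphi_{1/n}\ge1/4$ for all $n$.

Thus, with weakly compact solution sets, there may be no inner regularization that is effective for all continuous convex quadratic objectives.

For separability, take $T'=[0,1]$, $Y'=Y=\ell^2([0,1])$, $F=0$ and $\mathcal K(t)=\{0,e_t\}$. The map $\mathcal M=\mathcal K$ is closed and has two-point values. The same argument, with indices $k\in[0,1]$ and $J_k=\{k\}$, gives the same conclusion.

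## 6 Conclusions

For a compact metrizable leader's set, closedness of the follower's solution map is the exact condition for an inner regularization to exist. When this map also has norm-compact values in a separable space, one regularization reaches the security value for all norm-continuous objectives. Requiring one limit point for all sequences of parameters is a stronger demand. It can be met for every strongly lower semicontinuous objective, but in general only by a regularization that depends on the objective.

The families of Theorems 4.1 and 4.3 use exact lower level solution sets at points selected nonconstructively, so they are not numerical methods. It would be useful to identify classes of followers for which the set $D$ of Proposition 2.3 can be computed.
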